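# TWINMEM: TWO SHARP LOAD THRESHOLDS FOR THE BUFFER OF A HIGH-DIMENSIONAL PARETO-SAFE MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A gradient-descent memory can avoid overwriting earlier chunks by checking each write against stored anchor gradients. ParetoMem spends one anchor on every chunk that it protects individually. We ask how many are necessary. We consider $T$ anchors in the unit ball, fixed in advance, in dimension $P\ge T\log T$. Every write must have bounded norm, make constant progress, and harm no earlier chunk to first order. The answer depends on the *load* $R$, the least squared norm of a direction that improves every chunk at rate exactly one. For fixed $R<4e^{3/2}\approx17.93$, a randomized writer needs only $O(P)$ bits, the size of a constant number of anchors. For $R>(1+\sqrt3)^3\approx20.39$, every writer needs $\Omega(TP)$ bits, so ParetoMem's buffer is optimal up to constants and word size. Strictly between the thresholds, the optimum lies between $\Omega(T^cP)$ and $O(T^{1-c}P)$ for some $c=c(R)>0$. The first threshold is also sharp under the ordinary margin assumption.

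## 1 INTRODUCTION

Test-time memories write a stream of chunks into one shared state by gradient descent, and a write that helps the current chunk can erase an earlier one. ParetoMem (Anonymous, 2027) keeps the gradients of the last $W$ chunks, called *anchors*, and projects each write against them. Older chunks are protected only on average. Its authors argue that individual protection calls for individual buffer entries, and they leave better eviction policies as future work. This raises a question about all possible policies and encodings: *how small can the buffer be if every chunk is to be protected?*

The question has an unusual scale. A memory typically has far more parameters than the stream has chunks, so a short sketch of every chunk can cost less than one anchor. Sketches tell the writer which chunks a proposed write would harm. They do not supply a direction that avoids the harm while making constant progress. The known sharp threshold for streaming enclosing balls (Giliberti et al., 2026) concerns budgets too small to hold these sketches, so its lower bound does not apply here.

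We determine where the cost stops being constant and where it becomes linear. For streams of load at most $R$ that are fixed in advance, with $P\ge T\log T$ and a sufficiently small constant progress requirement, the optimal state size is as follows.

| Load bound | Bits of state |
|---|---|
| $1<R<4e^{3/2}$ | $O(P)$ |
| $4e^{3/2}<R<(1+\sqrt3)^3$ | between $\Omega(T^cP)$ and $O(T^{1-c}P)$ |
| $R>(1+\sqrt3)^3$ | $\Theta(TP)$ |

The first two upper bounds come from **TwinMem**, a rule that decides what to store by comparing sketches. The lower bounds allow arbitrary encodings and unlimited computation. They use linear losses, whose anchors never become stale, so no treatment of staleness can remove them.

Linear memory lower bounds for protecting past tasks are known in other models (Chen et al., 2022; Xu, 2026). Our contribution is the two exact thresholds and the polynomial regime between them. Appendix A discusses earlier work.

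## 2 BACKGROUND AND PROBLEM FORMALIZATION

**The streaming protocol.** Chunk $t$ has a loss $\ell_t$ on the memory $M\in\mathbb R^P$ and supplies an anchor $g_t$ with $\|g_t\|\le1$. The writer outputs $u_t$ with $\|u_t\|\le1$, and $M_{t+1}=M_t-\eta u_t$. The anchors are fixed before the writer draws its randomness. This holds for fixed linear losses, and for any fixed losses if anchors are taken at the initial memory.

An *$S$-bit writer* carries $S$ bits between steps. This includes everything it consults about the past, including $M_t$ if it reads it. It knows $T$, $P$, $R$ and $t$, has a free read-only random string, and may compute any measurable function. Throughout, $P\ge T\log T$ and $T\to\infty$. Constants may depend on $R$ and on the fixed parameters $\kappa$ and $r$ below.

**Definition 1 (Protection).** The writes *protect* the stream with gain $\kappa>0$ and tolerance $\xi\ge0$ if, for every $t$,
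$$\langle u_t,g_t\rangle\ge\kappa,\qquad \langle u_t,g_s\rangle\ge-\xi\quad\text{for all }s<t.$$

Opposite anchors make protection with small tolerance impossible, so we need a measure of compatibility.

**Definition 2 (Load and margin).** The *load* of the stream is
$$\min\{\|v\|^2:\langle v,g_s\rangle=1\text{ for all }s\},$$
or infinity if no such $v$ exists. Its *margin* is $\max_{\|u\|\le1}\min_s\langle u,g_s\rangle$.

Load at most $R$ implies margin at least $R^{-1/2}$. A set of $n$ orthonormal anchors has load $n$. If $g_s=y_sk_s$ for keys $k_s$ and values $y_s=\pm1$, the load is the squared norm of the smallest linear memory that stores all the pairs exactly.

**What ParetoMem achieves.** Take $W=T$, one step per chunk, exact projection, and slack coefficient $\lambda$. The tolerance is at most $\lambda\eta T$. On a stream of load at most $R$, the direction $v/\|v\|^2$ is feasible. Hence $\|u_t-g_t\|^2\le\|g_t\|^2-1/R$, and the gain is at least $1/(2R)$. The cost is $T$ anchors.

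**The thresholds.** We write
$$R_1=(1+\sqrt3)^3,\qquad R_r=4\Big(\frac{4r+3}{4r-3}\Big)^r\ \ (r\ge2),\qquad R_\infty=\lim_{r\to\infty}R_r=4e^{3/2}.$$

## 3 TWINMEM: PROTECTING CHUNKS WITHOUT STORING THEM

### 3.1 Discarding Anchors Is a Geometric Problem

Suppose many anchors look alike when compared with the past. The writer can keep a few and use their average $a$ in place of any other member $p$ of the group. It loses the *hidden part* $h=p-a$. This part is nearly orthogonal to the averages formed so far, but later chunks can correlate with it.

After the common direction $v$ is removed, a failure of the writer becomes a *chain*: a sequence $p_j=a_j+h_j$ with a weighted mean that points against every $a_j$. If the writer can afford a random sample and a longer list of representatives, it can also force the hidden parts to be mutually orthogonal. We call such a chain *decoupled*. Definition C.1 makes these notions precise.

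> **Takeaway 1 — The thresholds are two extremal constants (Props. 1, 2).** The mean of a chain in the unit ball can have inner product at most $-\chi$ with every $a_j$ only if $\chi\le1/(R_\infty-1)$. For decoupled chains the bound is $1/(R_1-1)$. Both constants are best possible.

### 3.2 Algorithmic Realization

Call two chunks *twins* over a list of reference chunks if they have the same estimated inner products with the references and the same arrival order relative to them. TwinMem considers all short lists in which each entry is among the first $N$ of its twins over the preceding entries. It stores an arriving anchor if that anchor is the latest member of such a list.

With $N=1$ the buffer has constant size. With $N$ a small power of $T$, and a random sample added, the buffer is sublinear and only decoupled chains can cause a failure.

> **Takeaway 2 — Below the second threshold, almost all anchors can be discarded (Thm. 3).** With probability at least $2/3$, every write has inner product at least a positive constant with every anchor seen so far. This takes $O(P)$ bits when the margin is at least $R^{-1/2}$ with $R<R_\infty$. It takes $O(T^{1-c}P)$ bits when the load is at most $R<R_1$.

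## 4 LOWER BOUNDS

We embed a chain with $r$ hidden coordinates in $\mathbb R^P$ and give each hidden coordinate about $T^{1/r}$ random alternatives. The stream selects the relevant alternative only after the whole family has passed. A protective write must correlate with the mean of the embedded chain. That mean is independent of everything the selections reveal, so the writer must have stored information about the alternatives in advance.

> **Takeaway 3 — Both thresholds are sharp (Thm. 4).** If $R>R_r$, protecting all streams of load at most $R$, with constant gain and a sufficiently small constant tolerance, requires $\Omega(T^{1/r}P)$ bits.

The case $r=1$ gives the linear regime. Every $R>R_\infty$ exceeds some $R_r$, which gives the polynomial lower bound. Taking $T=W$ gives the same lower bounds for a protection window of $W$ chunks.

> **Takeaway 4 — The thresholds govern forgetting (Cor. 5).** If $R>R_r$, a writer with $o(T^{1/r}P)$ bits that keeps constant gain forgets $\Omega(\eta T)$ on some stream of linear losses with load at most $R$. This is the order of unconstrained writing. In the ranges of Takeaway 2, TwinMem has zero forgetting with probability at least $2/3$ on $L$-smooth losses, provided anchors are taken at the initial memory and $\eta LT$ is a small enough constant.

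## 5 CONCLUSION

On fixed high-dimensional streams, individual protection costs a constant number of anchors below load $4e^{3/2}$, a linear number above $(1+\sqrt3)^3$, and a polynomial but sublinear number in between. Above the second threshold, no eviction policy, moving average or other encoding improves the worst-case order of ParetoMem's buffer beyond word size.

## REFERENCES

P. K. Agarwal and R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. *Algorithmica*, 72(1), 2015.

Anonymous. ParetoMem: A gradient-descent memory for test-time streaming context encoding. Under review at ICLR, 2027.

G. Brown, M. Bun, V. Feldman, A. Smith, and K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? In *STOC*, 2021.

A. Chaudhry, M. Ranzato, M. Rohrbach, and M. Elhoseiny. Efficient lifelong learning with A-GEM. In *ICLR*, 2019.

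X. Chen, C. Papadimitriou, and B. Peng. Memory bounds for continual learning. In *FOCS*, 2022.

Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. In *COLT*, 2019.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

J. Giliberti, M. Hajiaghayi, and M. Monemizadeh. Minimum enclosing balls in high dimensions: Optimal approximation across models. arXiv:2612.12054, 2026.

W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26, 1984.

L. Liu et al. Towards impartial multi-task learning. In *ICLR*, 2021.

D. Lopez-Paz and M. Ranzato. Gradient episodic memory for continual learning. In *NeurIPS*, 2017.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

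P. Xu. Information required to preserve past learning. arXiv:2612.50215, 2026.

## A RELATED WORK

**Continual learning.** GEM (Lopez-Paz & Ranzato, 2017) imposes one gradient constraint per task, and A-GEM (Chaudhry et al., 2019) imposes one averaged constraint. Directions with equal projections on all task gradients appear in Liu et al. (2021). Chen et al. (2022) prove that memory must grow linearly with the number of tasks in a PAC model. Xu (2026) exhibits a regression regime in which protecting $K$ tasks in dimension $n$ costs $\Theta(Kn)$ bits individually and $\Theta(n)$ bits on average. Our results concern individual protection throughout, and locate the loads at which its cost changes.

**Streaming separation and enclosing balls.** Dagan et al. (2019) prove an $\Omega(P^2)$ lower bound for separating $\Theta(P)$ points at margin $\Theta(P^{-1/2})$. They also note that sketches alone suffice if the output need only have the correct signs. This is why constant gain matters in Definition 1.

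Following Agarwal & Sharathkumar (2015), Giliberti et al. (2026) show that $2/\sqrt e$ is the optimal enclosing-ball ratio in space independent of the stream length. Their variational argument and staged selection of branches are the closest precedents for our first threshold. Their lower bound already holds for estimating the radius, which $O(T\log T)$ bits of sketches solve. Ours grows with $P$ and holds when such sketches are available. The second threshold has no counterpart in their results.

**Techniques.** We use random projections (Johnson & Lindenstrauss, 1984), Maurey's sampling argument (Pisier, 1981), and a standard energy increment. Selecting one of many earlier inputs only after they have been compressed is a standard source of information lower bounds; see Brown et al. (2021).

## B ALGORITHM

TwinMem has two modes. Mode (a) is for $R<R_\infty$ and sets $N=1$. Mode (b) is for $R<R_1$ and sets $N=\lceil T^{1/(D+1)}\rceil$. The constants $k,\varepsilon,D$ are fixed in Appendix D.4.

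**Rounding and sketches.** Each anchor is rounded to an $\varepsilon$-net of the unit ball, so storing it takes $O(P)$ bits. Every rounded anchor also receives a sketch: its image under one Gaussian projection to $O(\log T)$ dimensions, rounded to a sufficiently fine constant-accuracy net of the ball of radius 2. All the sketches together take $O(T\log T)=O(P)$ bits.

By fact (F1) below and a union bound, with probability $0.99$ the projection nearly preserves inner products on every span of a bounded number of rounded anchors. The sketches then give the following estimates for rounded anchors, each within $\varepsilon$:

- a fixed estimate $\Gamma(s,s')\in\varepsilon\mathbb Z$ of $\langle g_s,g_{s'}\rangle$;
- an estimate of $\langle u,g_s\rangle$, linear in $u$, for $u$ in the unit ball of the span of a bounded number of stored anchors, and hence for convex combinations of such $u$.

**Types.** The *type* of an index $s$ over a list $(q_1,\dots,q_d)$ is $(\Gamma(s,q_i),\mathbf 1[s\ge q_i])_{i\le d}$. Indices of the same type are *twins*. A list, possibly with repetitions, is *admissible* if its length is at most $D$ and each $q_i$ is among the first $N$ indices of its type over $(q_1,\dots,q_{i-1})$.

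**Algorithm 1 (TwinMem, step $t$).**

1. Round and sketch $g_t$.
2. Store it if $t$ is the largest entry of some admissible list. This depends only on sketches already seen.
3. In mode (b), also store it independently with probability $\pi=(k+1)\ln T/N$. Stop sampling after $100\pi T$ samples.
4. Let $\mathcal U_t$ be the unit ball of the span of the buffer in mode (a), and the convex hull of the buffer in mode (b).
5. Output $u_t\in\mathcal U_t$ maximizing the smallest estimate of $\langle u_t,g_s\rangle$ over $s\le t$.

## C STANDING SETUP AND DEFINITIONS

**Definition C.1 (Chain).** A *chain* consists of vectors $p_j=a_j+h_j$ in a Hilbert space, $1\le j\le k$, and a probability vector $\mu$, such that
$$\|p_j\|\le1,\qquad h_j\perp a_i\quad(i\le j).$$
It is *decoupled* if also $h_i\perp h_j$ for $i\ne j$. Its *mean* is $w=\sum_j\mu_jp_j$, and its *conflict* is $\chi=\min_j\langle-w,a_j\rangle$.

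We use three standard facts.

**(F1)** Let $d\le n$. The singular values of an $n\times d$ matrix with independent $\mathcal N(0,1/n)$ entries are within $\sqrt{d/n}+x$ of $1$, except with probability at most $2e^{-nx^2/2}$ (Davidson & Szarek, 2001).

**(F2)** A convex combination of vectors in the unit ball is within $k^{-1/2}$ of an average of $k$ of them, with repetitions allowed. Indeed, the average of $k$ independent samples has mean squared error at most $1/k$.

**(F3)** Suppose an event has probability $p$ under the joint law of $(U,V)$, and at most $p_0$ under the product of the marginals. Then $I(U;V)\ge p\log_2(1/p_0)-1$, by data processing for relative entropy.

## D TAKEAWAYS: FORMAL STATEMENTS AND PROOFS

### D.1 Preliminary lemmas

**Lemma D.1 (Test).** Let $\|p\|\le1$, $\langle\omega,p\rangle\le-1$ and $\|\omega\|^2=1+\sigma^2$ with $\sigma>0$. Let $\Lambda\ge0$ and $\Lambda+b\sigma\ge0$. If
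$$\|f\|^2\le\Lambda^2+b^2,\qquad\langle f,\omega\rangle\ge\Lambda\sigma-b,$$
then $\langle f,p\rangle\le b$.

*Proof.* Put $c=\Lambda/\sigma$. Expanding gives $\|f-c\omega\|^2\le(b+c)^2$, and $b+c\ge0$. Hence $\langle f,p\rangle\le\|f-c\omega\|-c\le b$. □

For $\rho>1$, write $y=\sqrt{\rho+1}$, $z=\sqrt{\rho-1}$ and $\sigma=yz$. Primed letters refer in the same way to $\rho'$. Let $\mathcal Z(\rho)$ be the set of $(X,Y)$ with $Y\ge0$, $-1\le X\le1-2/\rho$, and
$$(y+2)X-zY\le\frac{(y-2)(y+1)}{y-1}.\tag{1}$$
This region will be an invariant for decoupled chains. The next lemma supplies the induction step.

**Lemma D.2 (One step).** Let $1<\rho'\le\rho$, and put
$$b=\frac{y-2}{z},\qquad\psi=\sqrt{\frac{2\sigma'}{\sigma+\sigma'}},\qquad\alpha=\frac{\sigma'-b}{\rho'}.$$
Then $1+b\sigma'\ge0$. Moreover, there is $\beta\ge0$ with $\alpha^2+\beta^2=b^2+\psi^2$ such that $\alpha X-\beta Y\le b$ on $\mathcal Z(\rho')$.

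*Proof.* **Step 1 (choice of $\beta$).** We have $1+b\sigma=(y-1)^2$ and $0<\sigma'\le\sigma$, so $1+b\sigma'\ge0$. Put $x=\sigma'/z$ and $m=(y-1)(x-1)$. Using $\rho'^2=1+\sigma'^2$,
$$(\sigma+\sigma')\rho'^2(b^2+\psi^2-\alpha^2)=\sigma'\big[(1+b^2)\sigma'^2+(b^2\sigma+2b-\sigma)\sigma'+2(1+b\sigma)\big].$$
The three coefficients in the bracket are $2(y-1)^2$ times $z^{-2}$, $-2z^{-1}$ and $1$. The right side is therefore $2\sigma'm^2$, and we take $\beta=\psi|m|/\rho'$.

**Step 2 (reduction to two points).** Write $\Phi=\alpha X-\beta Y$. If $\alpha<0$, then $\Phi\le|\alpha|\le b$ on $\mathcal Z(\rho')$. So assume $\alpha\ge0$. The boundary line of (1) for $\rho'$ passes through
$$U_0=(-1/\rho',\,-\sigma'/\rho'),\qquad U_1=(1-2/\rho',\,2z'/\rho').$$
Every point of $\mathcal Z(\rho')$ arises from a point of the segment $[U_0,U_1]$ by decreasing $X$ and increasing $Y$. Use the point of the same height if there is one, and $U_1$ otherwise. It thus suffices to check $\Phi\le b$ at $U_0$ and $U_1$.

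Since $\psi\le1$, we have $\rho'^2\beta^2\le\rho'^2(1+b^2)-(\sigma'-b)^2=(1+b\sigma')^2$. Hence
$$\Phi(U_0)\le\frac{b-\sigma'+\sigma'(1+b\sigma')}{\rho'^2}=b.$$

**Step 3 (the point $U_1$).** Put $B=y'-bz'$ and $A=(\rho'+2)B-4y'$. Substitution gives
$$\Phi(U_1)-b=\frac{z'}{\rho'^2}\,(A-2\psi|m|).$$
We use two identities:
$$A^2-4\psi^2m^2=\rho'^2(B^2-4\psi^2),\tag{2}$$
$$y'(mB-A)=(y'^2-xy)\big[(2y-3)x-y+2\big].\tag{3}$$
For (2), both $\rho'^2B^2-A^2$ and $4\psi^2(\rho'^2-m^2)$ equal $4\sigma'(\sigma'-2b-b^2\sigma')$, the latter by Step 1. For (3), expand using $y'B=y'^2-(y-2)x$ and $y'^4-2y'^2=x^2(y^2-2)$.

We have $x\le y$, and $z'/y'\le z/y$ gives $xy\le y'^2$. The bracket in (3) is affine in $x$, with value $y-1$ at $x=1$ and $2(y-1)^2$ at $x=y$. Thus $A\le mB$ whenever $x\ge1$. In particular, $A\le0$ when $x=1$.

For fixed $\rho'$, increasing $y$ decreases $x$. It also increases $b$, since $db/dy=2(y-1)/z^3$, and so decreases $A$. The value $x=1$ is attained at $z=\sigma'>z'$. Hence $A\le0$ whenever $x\le1$.

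Suppose now that $A>2\psi|m|$. Then $x>1$ and $0<A\le mB$. By (2),
$$0<\rho'^2(B^2-4\psi^2)\le m^2(B^2-4\psi^2),$$
so $m\ge\rho'$. But $m=xy-x-y+1<y'^2-1=\rho'$, a contradiction. □

### D.2 Proof of Takeaway 1, part I: bounds on conflict

**Proposition 1.** *Every chain has $\chi\le1/(R_\infty-1)$. Every decoupled chain has $\chi\le1/(R_1-1)$.*

*Proof.* Assume $\chi>0$, fix any $n>1/\chi$, and put $\omega=nw$. Let $\mathcal F_j=\{h_j,\dots,h_k\}^\perp$, with $\mathcal F_{k+1}$ the whole space. Let $\omega_j$ be the projection of $\omega$ on $\mathcal F_j$. Since $a_j\in\mathcal F_j$ and $h_j\perp\mathcal F_j$,
$$\langle\omega_j,p_j\rangle=\langle\omega,a_j\rangle<-1.$$
The norms $\rho_j=\|\omega_j\|$ therefore exceed $1$, and they are nondecreasing. Put $\sigma_j=\sqrt{\rho_j^2-1}$. It suffices to show $n+1\ge R_\infty$ in general, and $n+1\ge R_1$ in the decoupled case.

**General chains.** Let $\Lambda=R_\infty/\sigma_{k+1}$ and $x=\sqrt{1+\Lambda^2}$. The concave function $\tau\mapsto\Lambda\sqrt{\tau-1}-1$ has a tangent through the origin, with slope $(x-1)/2$, at $\tau_0=2x/(x-1)$. Let $F$ equal this tangent on $[0,\tau_0]$ and the function itself afterwards. With $\omega_0=0$ and $\rho_0=0$, define
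$$f=\sum_{j=1}^{k+1}\frac{F(\rho_j^2)-F(\rho_{j-1}^2)}{\rho_j^2-\rho_{j-1}^2}\,(\omega_j-\omega_{j-1}),$$
omitting zero increments. The increments are orthogonal, so $\langle f,\omega_j\rangle=F(\rho_j^2)\ge\Lambda\sigma_j-1$. By Cauchy–Schwarz,
$$\|f\|^2\le\int_0^{\rho_{k+1}^2}F'(\tau)^2\,d\tau\le\frac{x(x-1)}2+\frac{x^2-1}2\max\Big\{0,\ln\frac{R_\infty}{x+1}\Big\}.$$
On $x>1$, the function $(x+1)e^{x/(x-1)}$ has its minimum $R_\infty$ at $x=3$. The logarithm is thus at most $x/(x-1)$, which gives $\|f\|^2\le x^2=1+\Lambda^2$.

Lemma D.1 with $b=1$ yields $\langle f,p_j\rangle\le1$ for all $j$. Hence $R_\infty-1\le\langle f,\omega\rangle\le n$.

**Decoupled chains.** Now $p_1,\dots,p_j\in\mathcal F_{j+1}$. For $p$ in their convex hull, let $X$ be its signed component along $\omega_{j+1}$, and let $Y$ be the norm of the remainder. We prove by induction on $j$ that $(X,Y)\in\mathcal Z(\rho_{j+1})$.

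The bounds on $X$ hold because $\|p\|\le1$ and, for $i\le j$,
$$\langle\omega_{j+1},p_i\rangle=2\langle\omega,a_i\rangle+\langle\omega_{j+1},h_i-a_i\rangle\le-2+\rho_{j+1}.$$

To prove (1), write $p$ as a convex combination of $p_j$ and a point $p'\in\operatorname{conv}(p_1,\dots,p_{j-1})$. Let $\hat e\in\mathcal F_j$ be the unit vector along the part of $p'$ orthogonal to $\omega_j$. Take $\hat e=0$ if that part vanishes, or if $j=1$, when $p'$ is absent. Apply Lemma D.2 with $\rho'=\rho_j$ and $\rho=\rho_{j+1}$, and set
$$f=\alpha\frac{\omega_j}{\rho'}-\beta\hat e+\frac{\omega_{j+1}-\omega_j}{\sigma+\sigma'}.$$
The three terms are orthogonal, so
$$\|f\|^2\le1+b^2,\qquad\langle f,\omega_j\rangle=\sigma'-b,\qquad\langle f,\omega_{j+1}\rangle=\sigma-b.$$
Lemma D.1 with $\Lambda=1$ gives $\langle f,p_j\rangle\le b$. The induction hypothesis and Lemma D.2 give $\langle f,p'\rangle\le b$. The part of $f$ orthogonal to $\omega_{j+1}$ has norm at most $(1+b\sigma)/\rho$. Therefore
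$$b\ge\langle f,p\rangle\ge\frac{(\sigma-b)X-(1+b\sigma)Y}{\rho}=\frac{(y-1)^2}{\rho z}\big[(y+2)X-zY\big],$$
which is (1).

Finally take $j=k$ and $p=w$, so that $X=\rho/n>0$ and $Y=0$. Then (1) forces $y>2$ and
$$n+1\ge\frac{y^3-2y}{y-2}=R_1+\frac{(y-1-\sqrt3)^2(y+2+2\sqrt3)}{y-2}\ge R_1.\qquad\square$$

### D.3 Proof of Takeaway 1, part II: extremal chains

**Proposition 2.** *For every $r\ge1$ there is a chain of unit vectors $p_1,\dots,p_{r+1}\in\mathbb R^{r+1}$ with positive weights, in which $a_j$ is the truncation of $p_j$ to its first $j$ coordinates and $\langle w,a_j\rangle=-1/(R_r-1)$ for all $j$. For $r=1$ it is decoupled.*

*Proof.* Let $\zeta=\sqrt3-1$ if $r=1$, and $\zeta=1/2$ otherwise. Put
$$\tau=\frac{1-\zeta^2}{r},\qquad\theta=\frac{1+\tau}{1-\tau},\qquad\sigma_j=\theta^{j-1}\sqrt{\frac{2\zeta}{1-\zeta}},\qquad\Lambda=\frac{\sigma_1}{\zeta}.$$
Then $\Lambda\sigma_1=2+\sigma_1^2$ and $\Lambda\sigma_{r+1}=2\theta^r/(1-\zeta)=R_r$.

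Choose $\omega\in\mathbb R^{r+1}$ whose truncations satisfy $\|\omega_j\|^2=1+\sigma_j^2$, and put $\omega_0=0$. Let $\phi_1=1$ and $\phi_j=\Lambda/(\sigma_{j-1}+\sigma_j)$ for $j\ge2$. These numbers strictly decrease, since $\zeta(1+\theta)>1$. The vector $f=\sum_j\phi_j(\omega_j-\omega_{j-1})$ satisfies
$$\langle f,\omega_j\rangle=\Lambda\sigma_j-1,\qquad\|f\|^2=1+\sigma_1^2+r\tau\Lambda^2=1+\Lambda^2.$$
With $c_j=\Lambda/\sigma_j$, define $p_j=(f-c_j\omega_j)/(1+c_j)$. Expanding gives $\|p_j\|=1$, $\langle f,p_j\rangle=1$, and $\langle\omega,a_j\rangle=\langle\omega_j,p_j\rangle=-1$.

For $j\le r$ let $\nu_j=(\phi_j-\phi_{j+1})/c_j>0$. Summation by parts gives
$$\sum_{j\le r}\nu_j=\zeta+(r-1)\tau-\frac{1-\tau}2=\zeta-\zeta^2+\frac{1-\tau}2<1.$$
Let $\nu_{r+1}=1-\sum_{j\le r}\nu_j$. Then
$$\sum_j\nu_j(f-c_j\omega_j)=(\phi_{r+1}-\nu_{r+1}c_{r+1})\,\omega.$$
The weights $\mu_j\propto\nu_j(1+c_j)$ therefore make $w$ a multiple of $\omega$. Since $\langle f,w\rangle=1$, we get $w=\omega/(R_r-1)$. For $r=1$ we have $h_2=0$, so the chain is decoupled. □

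### D.4 Proof of Takeaway 2: TwinMem

For $1<R<R_*$, where $R_*$ is $R_1$ or $R_\infty$, put
$$\delta(R_*)=\frac{R_*-R}{2R(R_*-1)}.$$

**Lemma D.3 (Restoring the common direction).** Consider a chain and a vector $v$ with $\|v\|^2\le R$.

(i) Suppose $\langle v,a_j\rangle=\langle v,p_j\rangle=1$ for all $j$. Let $R_*=R_\infty$, or let $R_*=R_1$ if the chain is decoupled. If $R<R_*$, then $\max_j\langle w,a_j\rangle\ge2\delta(R_*)$.

(ii) Suppose only that $\langle v,a_j\rangle\ge1$ and $\langle v,p_j\rangle\ge1$ for all $j$, and that $R<R_\infty$. Then $\|\Pi_Vw\|\ge2\delta(R_\infty)$, where $V=\operatorname{span}(a_1,\dots,a_k)$.

*Proof.* (i) Subtract $v/\|v\|^2$ from every $a_j$ and $p_j$, and divide by $\sqrt{1-1/R}$. This gives a chain of the same kind. By Proposition 1, some $j$ has
$$\langle w,a_j\rangle\ge\frac1{\|v\|^2}-\frac{1-1/R}{R_*-1}\ge2\delta(R_*).$$

(ii) Let $v_j$ be the projection of $v$ on $\operatorname{span}(a_1,\dots,a_j)$, with $v_0=0$ and $v_{k+1}=v$. Put $t_j=\|v_j\|^2$. Map a vector $x$ to the step function $Jx$ equal to $\langle x,v_j-v_{j-1}\rangle/(t_j-t_{j-1})$ on each nonempty interval $(t_{j-1},t_j]$. This is a linear contraction into $L^2[0,t_{k+1}]$, and the restriction of $Jx$ to $[0,t_k]$ has norm at most $\|\Pi_Vx\|$.

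Let $G_j(t)=\int_0^tJp_j$. Then $G_j(t_j)=\langle v,a_j\rangle\ge1$ and $G_j(t_{k+1})\ge1$. Put $c_j=\max\{1,G_j(t_k)\}$. By continuity, $G_j(\tau_j)=c_j$ for some $\tau_j\le t_k$.

Multiply $Jp_j$ on $(t_k,t_{k+1}]$ by a factor in $[0,1]$ so that its total integral becomes $c_j$. Divide the whole function by $c_j$ to obtain $p_j'$, and set $a_j'=p_j'\mathbf 1_{[0,\tau_j]}$. Sorted by $\tau_j$, these functions form a chain that satisfies (i) with the constant function $1$ in place of $v$.

Give this chain weights proportional to $\mu_jc_j$. On $[0,t_k]$ its mean $w'$ equals $Jw/\sum_j\mu_jc_j$. Hence $2\delta(R_\infty)\le\max_j\langle w',a_j'\rangle\le\|\Pi_Vw\|$. □

**Choice of constants.** Let $\delta=\delta(R_\infty)$ in mode (a) and $\delta=\delta(R_1)$ in mode (b). Let $k=\lceil4/\delta^2\rceil$.

An *approximate chain* has at most $k$ pairs, has $\|a_j\|,\|p_j\|\le1$, and satisfies the orthogonality conditions and the conditions on products with $v$ up to error $4\varepsilon\sqrt R$. Choose $\varepsilon\le\delta/12$ so small that the relevant part of Lemma D.3 holds for approximate chains, with "$>\delta$" in place of "$\ge2\delta$".

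Such an $\varepsilon$ exists by compactness. All the vectors are bounded and lie in dimension at most $2k+1$, so counterexamples with $\varepsilon\to0$ would have a subsequence converging to an exact counterexample. For (ii), include $w-\Pi_Vw$ among the converging vectors. Its limit is orthogonal to every $a_j$ and within $\delta$ of $w$.

Finally, put $H=\lceil4k/\varepsilon^2\rceil$ and $D=3k^22^H$.

**Theorem 3 (Upper bounds).** *Fix $R>1$ and let $P\ge T\log T$. There are $\kappa,c>0$, depending only on $R$, such that TwinMem achieves $\langle u_t,g_s\rangle\ge\kappa$ for all $s\le t\le T$ with probability at least $2/3$:*

*(a) with $O(P)$ bits on every fixed stream of margin at least $R^{-1/2}$, if $R<R_\infty$;*

*(b) with $O(T^{1-c}P)$ bits on every fixed stream of load at most $R$, if $R<R_1$.*

*Proof.* **Step 1 (space).** A list of length at most $D$ has a bounded number of types. There are therefore $O(N^D)$ admissible lists. The buffer has size $O(1)$ in mode (a), and $O(T^{D/(D+1)}\log T)$ in mode (b). By Markov's inequality, the sampling cap is reached with probability at most $0.01$. Assume from now on that it is not reached and that the sketches are accurate.

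**Step 2 (reduction to tuples).** We work with the rounded anchors, for which the load or margin conditions on $v$ hold up to error $\varepsilon\sqrt R$. It suffices to prove the following claim.

> For all $s_1\le\dots\le s_k$, some $u\in\mathcal U_{s_k}$ has $\langle u,\bar g\rangle>\delta$, where $\bar g=\frac1k\sum_ig_{s_i}$.

Indeed, the sets $\mathcal U_t$ are convex, compact and increasing. The claim, (F2) and the minimax theorem give $\max_{u\in\mathcal U_t}\min_{s\le t}\langle u,g_s\rangle\ge\delta/2$. Estimation and rounding lose at most $3\varepsilon$, so $\kappa=\delta/4$ works.

**Step 3 (batches).** Fix a tuple. We build an admissible list, starting from the empty one. A *batch* for a set $O\subseteq\{1,\dots,k\}$ consists of $2^H$ rounds. Each round appends, for every $i\in O$, a twin of $s_i$ over the current list.

Concatenate the anchors appended in one round into a vector of squared norm at most $k$. Consider the average squared norm of the means of dyadic blocks of rounds. Halving all blocks increases it by one quarter of the average squared distance between the means of the two halves. It always lies in $[0,k]$. So some block has halves whose means are within $\sqrt{4k/H}\le\varepsilon$.

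Let $a_i$ be the mean of the anchors appended for $i$ in the later half of that block, and let $h_i=g_{s_i}-a_i$. By the definition of twins,
$$|\langle h_i,g_q\rangle|\le2\varepsilon\quad\text{for every }q\text{ listed before that half.}\tag{4}$$
Apply (4) to the earlier half and use $\|h_i\|\le2$ to obtain
$$|\langle h_i,a_{i'}\rangle|\le4\varepsilon\qquad(i,i'\in O).\tag{5}$$

**Step 4 (mode (a)).** For $j=1,\dots,k$, run a batch for $\{j\}$, always choosing the earliest twin. This twin is at most $s_j$. It is also at least every earlier entry, because its order bits agree with those of $s_j$. It is thus the largest entry of an admissible list, and it is stored.

By (4) and (5), the pairs $(a_j,h_j)$ with uniform weights form an approximate chain with mean $\bar g$. Every $a_j$ lies in the span of the buffer at time $s_k$. Lemma D.3(ii) proves the claim.

**Step 5 (mode (b)).** Call $q\le s_k$ a *witness* if $\langle g_q,\bar g\rangle>\delta$. We must show that some witness is stored. With probability at least $1-T^ke^{-\pi N}=1-1/T$, every tuple with at least $N$ witnesses has a sampled witness. Suppose, then, that our tuple has fewer than $N$ witnesses and that none is stored.

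Proceed in stages $j=1,\dots,k$. Stage $j$ declares position $j$ *open* and attempts a batch for all open positions. Whenever a twin of $s_i$ is needed, there are two cases.

- If $s_i$ is among the first $N$ indices of its type, append $s_i$ itself, *close* position $i$, and start a new batch for the remaining open positions. Entries already appended stay in the list.
- Otherwise, the first $N$ twins all precede $s_i$. Append one that is not a witness.

The stage ends when a batch is completed, possibly with no open positions. At most $k$ batches are interrupted in total, so the list has length at most $D$ and is admissible. During stage $j$, all its entries are at most $s_j$.

If position $i$ closes during stage $i$, then $s_i$ is stored and so is not a witness. In that case set $\tau(i)=k+1$, $a_i=g_{s_i}$ and $h_i=0$. Otherwise, let $\tau(i)$ be the last stage that ends with $i$ open, and take $a_i,h_i$ from the completed batch of that stage. In both cases $a_i$ is an average of non-witnesses, so $\langle a_i,\bar g\rangle\le\delta$.

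Suppose $\tau(i)<\tau(i')\le k$. Then both $s_i$ and the twins forming $a_i$ are listed before the completed batch of stage $\tau(i')$. By (4), $h_{i'}$ is orthogonal to both $a_i$ and $h_i$ up to $4\varepsilon$. For positions with the same $\tau\le k$, we have (5).

Average the pairs within each class of equal $\tau$, order the classes by $\tau$, and weight them by size. The result is an approximate *decoupled* chain with mean $\bar g$, and each of its vectors $a$ has $\langle a,\bar g\rangle\le\delta$. This contradicts Lemma D.3(i). The total failure probability is at most $0.02+1/T$. □

For any fixed $R$, storing all anchors to constant accuracy gives constant gain and zero tolerance with $O(TP)$ bits. This is the upper bound in the last row of the table.

### D.5 Proof of Takeaway 3: lower bounds

**Theorem 4 (Lower bounds).** *Fix $r\ge1$, $R>R_r$ and $\kappa\in(0,1]$, and let $P\ge T\log T$. Put $\kappa'=\mu_{r+1}\kappa/2$, with $\mu$ from Proposition 2. Suppose an $S$-bit writer protects every stream of load at most $R$ with gain $\kappa$ and tolerance $\kappa'$, with probability at least $2/3$. Then $S=\Omega(T^{1/r}P)$.*

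*Proof.* **Step 1 (lifting).** From the chain of Proposition 2, form the unit vectors
$$\gamma_j=\big(R_r^{-1/2},\ \sqrt{1-1/R_r}\;p_j\big),$$
with coordinates $0,\dots,r+1$. Let $\bar\gamma=\sum_j\mu_j\gamma_j$. Its inner product with the truncation of $\gamma_j$ to coordinates $0,\dots,j$ is
$$\frac1{R_r}-\frac{1-1/R_r}{R_r-1}=0.\tag{6}$$

**Step 2 (the stream).** Let $m=\lfloor(\kappa'T/(4r))^{1/r}\rfloor$. Draw independent $\mathcal N(0,I/P)$ vectors $e_0^*$, $e_1^*$ and $e_{i,b}$, for $2\le i\le r+1$ and $b\in[m]$. For each such $i$, draw an independent uniform $b_i^*\in[m]$ and put $e_i^*=e_{i,b_i^*}$. Define
$$B_j=\sum_{i\le j}\gamma_{j,i}\,e_i^*,\qquad G=\sum_i\bar\gamma_i\,e_i^*.$$
The starred vectors are independent Gaussians. By (6), $G$ is independent of $(B_1,\dots,B_{r+1})$.

Fix $\varepsilon\in(0,1)$ with $R_r(1+\varepsilon)^2/(1-\varepsilon)^2\le R$. Phase $j\le r$ presents, in lexicographic order, all the anchors
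$$\frac1{1+\varepsilon}\Big(B_j+\sum_{i>j}\gamma_{j,i}\,e_{i,b_i}\Big),\qquad(b_{j+1},\dots,b_{r+1})\in[m]^{r+1-j}.$$
These phases take at most $rm^r\le\kappa'T/4$ steps. Phase $r+1$ repeats $B_{r+1}/(1+\varepsilon)$ until time $T$.

Let $g^{(j)}$ be the anchor of phase $j$ whose indices are all starred. Then
$$G=(1+\varepsilon)\sum_j\mu_jg^{(j)}.\tag{7}$$

By (F1), with probability $1-o(1)$ the matrix of the $rm+2$ Gaussian vectors has all singular values in $[1-\varepsilon,1+\varepsilon]$. Every anchor then has norm at most $1$. Let $v$ be the shortest vector with $\langle v,e_0^*\rangle=(1+\varepsilon)\sqrt{R_r}$ that is orthogonal to the other columns. It has $\|v\|^2\le R$ and inner product $1$ with every anchor, so the load is at most $R$. On invalid inputs, extend the writer arbitrarily.

**Step 3 (information).** Fix the writer's random string. Let $Z_j$ be its state after phase $j$, with $Z_0$ constant. Write
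$$\Theta_j=(e_0^*,\dots,e_j^*),\qquad A_j=(B_1,\dots,B_j),\qquad E_{>j}=(e_{i,b})_{i>j,\;b\in[m]}.$$
Then $A_j$ is a function of $\Theta_j$, and $Z_j$ is a function of $(Z_{j-1},B_j,E_{>j})$. Define
$$\mathcal I_j=I(\Theta_j;\,Z_{j-1},E_{>j}\mid A_j),$$
so that $\mathcal I_1=0$. Because $B_{j+1}$ is a function of $\Theta_{j+1}$, the chain rule gives
$$\begin{aligned}\mathcal I_{j+1}&\le I(\Theta_{j+1};Z_j,E_{>j+1}\mid A_j)\\&=I(\Theta_j;Z_j,E_{>j+1}\mid A_j)+I(e_{j+1}^*;Z_j\mid\Theta_j,E_{>j+1}).\end{aligned}$$
The equality also uses that $e_{j+1}^*$ is independent of $(\Theta_j,E_{>j+1})$.

The first term is at most $\mathcal I_j$, by data processing. The index $b_{j+1}^*$ is independent of $(Z_j,\Theta_j,E_{>j})$, so the second term is at most
$$\frac1m\sum_{b=1}^mI(e_{j+1,b};Z_j\mid\Theta_j,E_{>j+1})\le\frac Sm.$$
Here we used that the $m$ vectors are conditionally independent and that $Z_j$ has $S$ bits. Hence $\mathcal I_{r+1}\le rS/m$.

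Let $u$ be any function of $(Z_r,B_{r+1})$ with values in the unit ball. Since $G$ is a function of $\Theta_{r+1}$ and is independent of $A_{r+1}$,
$$I(G;u)\le I(G;Z_r\mid A_{r+1})\le rS/m.$$
If $u$ and $G$ were independent, the event $\langle u,G\rangle\ge\kappa'$ would have probability at most $e^{-\kappa'^2P/2}$, because $\|\bar\gamma\|\le1$. By (F3),
$$\Pr[\langle u,G\rangle\ge\kappa']\le\frac{2(rS/m+1)}{\kappa'^2P}.\tag{8}$$
This holds for every random string, and hence on average.

**Step 4 (conclusion).** The write $u_T$ is a function of $(Z_r,B_{r+1})$. If the stream is protected, (7) gives $\langle u_T,G\rangle\ge\mu_{r+1}\kappa-\kappa'=\kappa'$. This has probability at least $2/3-o(1)$, so (8) forces $S=\Omega(mP)$. □

The hard streams have margin at least $R^{-1/2}$. Together with Theorem 3(a), this shows that the sharp margin threshold for $O(P)$-bit protection is $\frac12e^{-3/4}\approx0.2362$.

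### D.6 Proof of Takeaway 4: forgetting

**Corollary 5.** *(i) Fix $r,R,\kappa$ as in Theorem 4, and let a writer use $o(T^{1/r}P)$ bits. There is a stream of linear losses with load at most $R$ on which, with probability $1-o(1)$, either some write has gain below $\kappa$, or some chunk $s$ has*
$$\ell_s(M_{T+1})-\ell_s(M_{s+1})\ge\kappa'\eta T/2.$$

*(ii) Let the losses be fixed and $L$-smooth, and suppose the anchors $g_s=\nabla\ell_s(M_1)$ satisfy the hypotheses of Theorem 3(a) or (b). If $\eta\le\kappa/(LT)$, with $\kappa$ from that theorem, then with probability at least $2/3$ no TwinMem write increases the loss of any chunk seen so far.*

*Proof.* (i) Use the stream of Theorem 4 with $\ell_s(M)=\langle g_s,M\rangle$. Let $u$ be the mean of the writes in the last phase. By (7) and (8), $\sum_j\mu_j\langle u,g^{(j)}\rangle<\kappa'$ with probability $1-o(1)$.

If every gain is at least $\kappa$, the last term of this sum is at least $2\kappa'$. Then $\langle u,g^{(j)}\rangle<-\kappa'$ for some $j\le r$. That chunk's loss rises by at least $\frac34\kappa'\eta T$ in the last phase, and it fell by at most $\frac14\kappa'\eta T$ before. Averaging over the valid streams gives a single such stream.

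(ii) The trajectory stays within $\eta T$ of $M_1$. On the success event of Theorem 3, the derivative of $\ell_s$ along $-u_t$ is therefore at most $-\kappa+L\eta T\le0$ throughout step $t$, for every $s\le t$. □

## E LIMITATIONS AND FUTURE WORK

**Load and margin.** Theorem 3(b) uses the equalities in the definition of load. Under a margin assumption alone, we determine the first threshold exactly. For the second, we show only that linear memory becomes necessary somewhere between margins $(1+\sqrt3)^{-3/2}\approx0.2214$ and $\frac12e^{-3/4}\approx0.2362$.

**The middle regime.** The upper and lower exponents do not match, and we do not treat loads exactly at the thresholds. It remains open whether the optimal exponent is always the reciprocal of an integer.

**Practical use.** TwinMem's constants are very large, and we claim no practical efficiency. Its analysis assumes that the anchors do not depend on its randomness. We have not measured the load of language-model streams, and our worst-case bounds leave room for better eviction policies on typical ones.
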